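\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Extremal Depth for Stationary Diffusions:\\ Boundary Local Time, Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremal depth (ED) orders curves by their smallest pointwise depth and breaks ties by comparing the left tails of their depth distributions. Its consistency theory assumes that such ties have probability zero, and so says nothing about the tie-breaking rule. We remove this assumption for stationary one-dimensional diffusions with continuous marginals, where ties occur exactly when the paths can reach an endpoint of their range. For these processes: a) ED orders the tied curves by their local time at the boundary and remains non-degenerate; b) the sample ED of a sample curve is always consistent, although uniform consistency fails whenever ties occur; and c) if the scale function grows like $u^a$ at quantile distance $u$ from both endpoints, with $0<a<1$, then the error for the tied curves has order $n^{-a/2}$, and no statistic computed from pointwise ranks has a better rate. For reflecting Brownian motion, ED misses the best rank-based rate by a factor $\sqrt{\log n}$. Over all stationary diffusions the convergence can be arbitrarily slow, and for smooth curves it can fail.

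\medskip
\noindent\emph{Keywords:} data depth, extreme rank length, degeneracy, diffusion, local time, lower bounds
\end{abstract}

\section{Introduction}

A depth function turns a sample of curves into a center-outward ranking. Many functional depths start from the univariate depth of a curve at each point of the domain. Integrated depth (Fraiman and Muniz, 2001) and modified band depth (L\'opez-Pintado and Romo, 2009) average these values, and are consistent in great generality (Nagy et al., 2016). Infimal depth (Mosler and Polyakova, 2012) takes the smallest value instead. Depths of infimal type are the only ones whose level sets are bands (Nagy et al., 2024). However, depths that do not average can vanish on a set of curves of positive probability (Chakraborty and Chaudhuri, 2014; Kuelbs and Zinn, 2015), and their consistency needs assumptions (Gijbels and Nagy, 2015).

The extremal depth (ED) of Narisetty and Nair (2016) refines infimal depth. If two curves have the same smallest pointwise depth, the one that spends more time near that depth is the more extreme. Myllym\"aki et al.\ (2017) independently introduced this ordering for Monte Carlo tests, where it is called extreme rank length. The tie-breaking rule is all that separates the ED ordering from the infimal one, yet it disappears from the limit in the existing asymptotic results. Proposition 2 of Narisetty and Nair (2016) gives uniform consistency under conditions that include the absence of ties in the population. Myllym\"aki et al.\ (2017) show that, on a fixed grid, the tests with and without tie-breaking are asymptotically equivalent. We know of no consistency result or rate for ED in a model where the rule affects the population ranking.

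This paper asks how far the theory extends when ties do occur. We work with stationary one-dimensional diffusions with continuous marginals. This class contains the baseline simulation model of Narisetty and Nair (2016). It also contains standard models for proportions, variances and queues, whose paths can reach the boundary of their range. All paths that do so have infimal depth zero. Our findings for this class are as follows.
\begin{itemize}
\item ED ranks the tied paths by their boundary local time, and the ED of a random path is uniformly distributed. The sample ED of a sample curve is consistent with no further condition. Uniform consistency, and the exact coverage of the outer central regions, are lost as soon as there are ties.
\item When each endpoint is either accessible or hard to approach, the error for the tied curves is at most of order $\rho_n$, an explicit integral of the scale function.
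\item Under a doubling condition on the scale function, there is a lower bound for every statistic computed from pointwise ranks, even one that knows the distribution. It matches $\rho_n$ when the scale function grows like $u^a$, $a<1$, at the accessible endpoints. It also shows that no rate holds over the whole class.
\item For reflecting Brownian motion, where $a=1$, the rate of ED is $\sqrt{\log n/n}$ and the best rank-based rate is $n^{-1/2}$.
\end{itemize}
An example with analytic paths shows that consistency can fail outside this class.

On the probabilistic side, the closest work concerns the recovery of local time from one path observed on a fine grid (Jacod, 1998). Here the path is observed at all times, but only through its position among $n-1$ independent copies. We use the path decomposition of Williams (1974), the classical idea of splitting a hitting time into independent exponential variables (Kent, 1980), and the calculus of ranked processes (Fernholz, 2002; Banner and Ghomrasni, 2008).

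Section 2 recalls ED and sets up the model. Section 3 identifies the population depth, and Section 4 treats consistency and rates. The lower bounds are in Section 5. All proofs are in the Appendix.

\section{Extremal Depth and the Diffusion Model}

\subsection{Depth distributions and ED}

Let $X\sim\PP$ be a random element of $C[0,1]$. The pointwise depth and the depth distribution of a function $g$ are
\[
D_g(t)=1-\bigl|\PP[X(t)>g(t)]-\PP[X(t)<g(t)]\bigr|,\qquad
\Phi_g(r)=\int_0^1\one\{D_g(t)\le r\}\,dt .
\]
Its smallest depth is $d_g=\inf\{r:\Phi_g(r)>0\}$. Given $f$ and $g$, let $r^*=\inf\{r:\Phi_f(r)\ne\Phi_g(r)\}$. We write $f\prec g$ if $\Phi_f>\Phi_g$ on some interval $(r^*,r^*+\delta)$. In particular, $d_f<d_g$ implies $f\prec g$. Extremal depth is
\[
ED(g,\PP)=1-\PP[g\prec X].
\]
The $(1-\alpha)$ central region is the band between the pointwise infimum and supremum of $\{f\in C[0,1]:ED(f,\PP)>\alpha\}$. For continuous marginals, Condition 1 of Narisetty and Nair (2016) says that the law of $d_X$ has no atoms. We call this the \emph{no-ties condition}.

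Sample ED is obtained by replacing $\PP$ with the empirical distribution $\PP_n$ of independent copies $X_1,\dots,X_n$. Let
\[
T_i=\text{the length of time during which $X_i$ is the lowest or the highest sample curve}.
\]
For continuous marginals, $T_i$ is the mass that the sample depth distribution of $X_i$ puts on its smallest possible value $1/n$. Hence $T_i>T_j$ implies $X_i\prec X_j$ in the sample, and
\begin{equation}\label{sandwich}
\tfrac1n\#\{j:T_j>T_1\}\le ED(X_1,\PP_n)\le\tfrac1n\#\{j:T_j\ge T_1\}.
\end{equation}

\subsection{Stationary diffusions}

Let $Y$ be a stationary strong Markov process with continuous paths on an interval, able to reach any state from any other. Assume that its marginal distribution function $F$ is continuous. We say that $X$ follows the \emph{diffusion model} if $X(t)=h(t,Y(t))$ for $t\in[0,1]$, where $h$ is continuous and strictly increasing in its second argument.

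The depths of the sample curves depend only on the quantile process $U(t)=F(Y(t))$ and its copies $U_1,\dots,U_n$. This process is a diffusion whose speed measure is Lebesgue measure. We normalize its scale function $S$ so that the generator is $\frac{d}{du}\frac{d}{dS}$. Every continuous, strictly increasing $S$ on $(0,1)$ arises in this way. If $Y$ has diffusion coefficient $\sigma^2$ and marginal density $m$, then $S'(F(y))=2/\{\sigma(y)m(y)\}^2$.

An endpoint of $[0,1]$ is \emph{accessible} if $S$ has a finite limit there. The process reflects instantaneously at an accessible endpoint and never visits an inaccessible one. For accessible endpoints, set
\[
R_0(u)=S(u)-S(0),\qquad R_1(u)=S(1)-S(1-u).
\]
Let $L^u(t)$ be the jointly continuous local time of $U$, so that
\begin{equation}\label{occupation}
\int_0^t f(U(s))\,ds=\int_0^1 f(u)L^u(t)\,du ,
\end{equation}
and write $L^u=L^u(1)$. At an inaccessible endpoint $e$ we put $R_e=0$ and $L^e=0$. The \emph{boundary local time} of $X$ is
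\[
\Lambda=L^0+L^1 .
\]
We write $\Lambda_i$ and $L_i^u$ for these quantities computed from $X_i$, and we put $p=\Pr[\Lambda>0]$.

\medskip
\noindent\textbf{Model 1:} \emph{Proportions.} The Wright--Fisher diffusion $dY=\frac\theta2(1-2Y)\,dt+\sqrt{Y(1-Y)}\,dB$ has Beta$(\theta,\theta)$ marginals. Its endpoints are accessible when $\theta<1$, and then $R_0(u)=R_1(u)\asymp u^{(1-\theta)/\theta}$. For $\theta=1/2$, $S$ is linear and $U$ is a reflecting Brownian motion.

\medskip
\noindent\textbf{Model 2:} \emph{Variances.} The square-root diffusion $dY=(\theta-Y)\,dt+\sqrt{2Y}\,dB$ has Gamma$(\theta)$ marginals. Its lower endpoint is accessible when $\theta<1$, and then $R_0(u)\asymp u^{(1-\theta)/\theta}$.

\medskip
\noindent\textbf{Model 3:} \emph{Absolute errors.} Let $Y$ be the absolute value of a centered Gaussian process with covariance $e^{-|t-s|}$, the baseline error process of Narisetty and Nair (2016). The lower endpoint is accessible and $R_0(u)\asymp u$.

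\section{Population ED and Its Properties}

Define $G(x)=\Pr[\Lambda\ge x]$ and $H(r)=\Pr[d_X\le r]$.

\begin{prop}\label{pop}
Let $X$ follow the diffusion model.
\begin{itemize}
\item[(a)] Almost surely, $\Phi_X(r)/r\to\Lambda/2$ as $r\downarrow0$, and $d_X=0$ if and only if $\Lambda>0$. The law of $\Lambda$ is absolutely continuous on $(0,\infty)$, and the law of $d_X$ has no atoms in $(0,1]$.
\item[(b)] Almost surely,
\[
ED(X,\PP)=\begin{cases}G(\Lambda)&\text{if }\Lambda>0,\\ H(d_X)&\text{if }\Lambda=0.\end{cases}
\]
Consequently, $ED(X,\PP)$ is uniformly distributed on $(0,1)$.
\item[(c)] For every $\alpha<p$, the $(1-\alpha)$ central region has coverage one.
\end{itemize}
\end{prop}

The mean of $\Lambda$ equals the number of accessible endpoints. So the no-ties condition holds exactly when neither endpoint is accessible. Otherwise, infimal depth assigns zero to a fraction $p>0$ of the curves, and ED orders these curves strictly. It does so by an additive functional of the path, much as an integrated depth would. Part (c) shows that it also acquires the over-coverage of integrated depths.

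\section{Convergence of Sample ED}

\subsection{Consistency}

Write $\mathcal E_n=ED(X_1,\PP_n)-ED(X_1,\PP)$ for the error in the depth of a sample curve.

\begin{prop}\label{consistency}
Let $X$ follow the diffusion model. Then $E|\mathcal E_n|\to0$. On the other hand, almost surely and for every $n$,
\[
\sup_{f\in C[0,1]}|ED(f,\PP_n)-ED(f,\PP)|\ge p .
\]
This supremum tends to zero almost surely if $p=0$.
\end{prop}

Thus, within the model, the no-ties condition is necessary and sufficient for uniform consistency. It is not needed for ranking the sample. It does matter that the curve belongs to the sample. An independent curve that reaches the boundary leaves the sample envelope there and receives depth zero, so a new curve should be pooled with the sample before it is ranked.

Consistency comes from the limit $nT_1\to\Lambda_1$. A diffusion that touches the boundary returns to it many times, and the positions of the competing curves average out over these returns. A smooth curve may touch the boundary only once, and then there is no averaging.

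\begin{prop}\label{smooth}
Let $X(t)=A^2\sin^2\pi(t-\Theta)$, where $A$ and $\Theta$ are independent and uniform on $[1,2]$ and $[0,1]$. Then $ED(X,\PP)=A-1$ almost surely, but $\mathcal E_n$ does not tend to zero in probability.
\end{prop}

\subsection{Rates of convergence}

For a rate, we exclude endpoints that are only barely inaccessible.

\begin{condition}\label{remote}
If $0$ is inaccessible, then $S(4u)-S(u)\ge u^{-2/3}$ for all small $u$. If $1$ is inaccessible, the same bound holds for $S(1-u)-S(1-4u)$.
\end{condition}

The condition is empty when both endpoints are accessible. At the upper endpoint in Models 2 and 3, the difference has order $1/\{u\log(1/u)\}$, so the condition holds there. Define
\begin{equation}\label{rho}
\rho_n^2=\frac1n\left(1+\int_{1/n}^{1/2}\frac{R_0(u)+R_1(u)}{u^2}\,du\right).
\end{equation}
Since $R_0$ and $R_1$ are continuous and vanish at zero, $\rho_n\to0$.

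\begin{prop}\label{upper}
In the diffusion model under Condition \ref{remote}, $\mathcal E_n\one\{\Lambda_1>0\}=O_P(\rho_n)$.
\end{prop}

If $R_0(u)+R_1(u)\asymp u^a$, then $\rho_n$ has order $n^{-a/2}$ for $a<1$, order $\sqrt{\log n/n}$ for $a=1$, and order $n^{-1/2}$ for $a>1$.

\section{Lower Bounds}

\subsection{All rank-based methods}

ED ranks the tied curves through the two most extreme pointwise ranks alone. One might expect to gain by using the other ranks, or their order in time. Call a statistic \emph{rank-based} if it is a measurable function of the signs of $X_i(t)-X_j(t)$, for all $i$, $j$ and $t\in[0,1]$. The sample versions of ED and of the integrated, band, modified band and half-region depths are rank-based. We allow the function to depend on $\PP$.

\begin{condition}\label{doubling}
The endpoint $0$ is accessible, and $R_0(2u)\le QR_0(u)$ for some constant $Q$ and all $u\le1/4$.
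\end{condition}

\begin{prop}\label{lower}
In the diffusion model under Condition \ref{doubling}, every sequence of rank-based statistics $\widehat D_n$ satisfies
\[
\lim_{c\downarrow0}\ \limsup_{n\to\infty}\
\Pr\Bigl[L_1^0>0,\ |\widehat D_n-ED(X_1,\PP)|\le c\sqrt{R_0(1/n)}\Bigr]=0 .
\]
\end{prop}

The same holds at the endpoint $1$. The reason for the bound is that the ranks record how long a curve stays below all the others, but not what it does meanwhile. There are of order $1/R_0(1/n)$ such stretches, and each conceals a random amount of local time of order $R_0(1/n)$.

\begin{cor}\label{optimal}
Consider the diffusion model.
\begin{itemize}
\item[(a)] Suppose that $p>0$ and Condition \ref{remote} holds. Suppose also that, for some $a<1$ and $C$, each accessible endpoint $e$ satisfies $R_e(v)\le C(v/u)^aR_e(u)$ for $0<u\le v\le1/2$. Then, on $\{\Lambda_1>0\}$, sample ED has error $O_P(\rho_n)$ and no rank-based statistic has error $o_P(\rho_n)$.
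\item[(b)] For every positive sequence $r_n\to0$, there is a diffusion for which no rank-based statistic estimates $ED(X_1,\PP)$ with error $O_P(r_n)$.
\end{itemize}
\end{cor}

\subsection{Reflecting Brownian motion}

When $S$ is linear, Propositions \ref{upper} and \ref{lower} differ by a factor $\sqrt{\log n}$. Both turn out to be sharp.

\begin{prop}\label{critical}
Let $U$ be a stationary Brownian motion reflected at $0$ and $1$.
\begin{itemize}
\item[(a)] There is $c>0$ such that $\Pr\bigl[\Lambda_1>0,\ |\mathcal E_n|\ge c\sqrt{\log n/n}\,\bigr]\ge c$ for all large $n$.
\item[(b)] There is a rank-based statistic $\widehat D_n$, not depending on $\PP$, such that $\widehat D_n-ED(X_1,\PP)=O_P(n^{-1/2})$ on $\{\Lambda_1>0\}$.
\end{itemize}
\end{prop}

The statistic in (b) replaces the time spent at an extreme rank by a measure of how often the outermost curves collide. Table 1 collects the results for Model 1. For example, $\theta=0.9$ gives the rate $n^{-1/18}$, and no rank-based depth can improve it.

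\begin{table}[ht]
\centering
\caption{Order of the error in Model 1, for curves that reach the boundary.}
\medskip
\begin{tabular}{ccc}
\toprule
 & Sample ED & Best rank-based statistic\\
\midrule
$1/2<\theta<1$ & $n^{-(1-\theta)/(2\theta)}$ & $n^{-(1-\theta)/(2\theta)}$\\
$\theta=1/2$ & $\sqrt{\log n/n}$ & $n^{-1/2}$\\
$0<\theta<1/2$ & at most $n^{-1/2}$ & not determined\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}

For stationary diffusions, the tie-breaking rule of ED estimates a definite feature of a curve, its boundary local time. Non-degeneracy and consistent ranking therefore survive without the no-ties condition, while uniform consistency and exact coverage do not.

Some questions remain. For $a>1$ we have no matching lower bound. The rate $n^{-1/2}$ obtained there is, however, the order of the error made by ranking the true values $\Lambda_1,\dots,\Lambda_n$. Our rates concern only the curves that reach the boundary, and they assume that the curves are observed continuously. It would be useful to know how fine a grid must be for these rates to appear.

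\section*{References}
{\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Banner, A. D. and Ghomrasni, R. (2008). Local times of ranked continuous semimartingales. \emph{Stochastic Process. Appl.}, 118, 1244--1253.
\item Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. \emph{Ann. Inst. Statist. Math.}, 66, 303--324.
\item Fernholz, E. R. (2002). \emph{Stochastic Portfolio Theory}. Springer.
\item Fraiman, R. and Muniz, G. (2001). Trimmed means for functional data. \emph{Test}, 10, 419--440.
\item Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for functional data. \emph{J. Multivariate Anal.}, 140, 259--282.
\item It\^o, K. and McKean, H. P. (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.
\item Jacod, J. (1998). Rates of convergence to the local time of a diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 34, 505--544.
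\item Kent, J. T. (1980). Eigenvalue expansions for diffusion hitting times. \emph{Z. Wahrsch. Verw. Gebiete}, 52, 309--319.
\item Kuelbs, J. and Zinn, J. (2015). Half-region depth for stochastic processes. \emph{J. Multivariate Anal.}, 142, 86--105.
\item L\'opez-Pintado, S. and Romo, J. (2009). On the concept of depth for functional data. \emph{J. Amer. Statist. Assoc.}, 104, 718--734.
\item Mansuy, R. and Yor, M. (2008). \emph{Aspects of Brownian Motion}. Springer.
\item Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data. arXiv:1208.1981.
\item Myllym\"aki, M., Mrkvi\v cka, T., Grabarnik, P., Seijo, H. and Hahn, U. (2017). Global envelope tests for spatial processes. \emph{J. R. Stat. Soc. Ser. B}, 79, 381--404.
\item Nagy, S., Gijbels, I., Omelka, M. and Hlubinka, D. (2016). Integrated depth for functional data: statistical properties and consistency. \emph{ESAIM Probab. Stat.}, 20, 95--130.
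\item Nagy, S., Mrkvi\v cka, T. and El\'ias, A. (2024). Which depth to use to construct functional boxplots? arXiv:2409.18603.
\item Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and applications. \emph{J. Amer. Statist. Assoc.}, 111, 1705--1714. Numbering follows arXiv:1511.00128.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proc. London Math. Soc.}, 28, 738--768.
\end{list}}

\section*{Appendix}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is taken to be large. When needed, the diffusions are extended to the time interval $[0,\infty)$.

\subsubsection*{Preliminary facts:}

The process $S(U)$ is a time change of Brownian motion, reflected at the finite ends of its range, and $L^u$ is half the Brownian occupation density at $S(u)$. We use the following standard facts (It\^o and McKean, 1965; Revuz and Yor, 1999).
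\begin{itemize}
\item[(F1)] The transition semigroup is self-adjoint on $L^2[0,1]$. The stationary process is reversible and has $EL^u(t)=t$ for every state $u$.
\item[(F2)] $L^u(\cdot)$ increases only when $U=u$. If $U$ starts at $u$, then $L^u(\cdot)$ increases immediately, and the time it takes to exceed $x$ has mean $x$. If $u$ is an interior point, $U$ also visits both sides of $u$ immediately.
\item[(F3)] (Tanaka's formula.) For states $v<w$, let $\phi=\min\{\max(S,S(v)),S(w)\}$. Then
\[
\phi(U(t))-\phi(U(0))=N(t)+L^v(t)-L^w(t),
\]
where $N$ is a martingale starting at zero with quadratic variation $2\int_v^wL^u(t)\,dS(u)$.
\end{itemize}
Stop (F3) at the first visit to $v$ and take expectations on $\{U(0)\ge w\}$. This gives
\begin{equation}\label{hit}
\Pr\Bigl[U(0)\ge w,\ \min_{[0,t]}U\le v\Bigr]\le\frac{t}{S(w)-S(v)} .
\end{equation}
The same bound holds for $\Pr[U(0)\le v,\ \max_{[0,t]}U\ge w]$.

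We also use the known fact that, for any continuous process with uniform marginals,
\begin{equation}\label{gc}
\Delta_n:=\sup_{t,u}\bigl|\tfrac1n\#\{i:U_i(t)\le u\}-u\bigr|\to0\quad\text{almost surely.}
\end{equation}
Indeed, split $[0,1]$ into finitely many intervals $J$, on each of which the oscillation of $U$ exceeds $1/k$ with probability at most $1/k$. For $t\in J$ and $j/k\le u\le(j+1)/k$, the event $\{U(t)\le u\}$ lies between $\{\max_JU\le j/k\}$ and $\{\min_JU\le(j+1)/k\}$. The probabilities of these two events differ by at most $5/k$, and the strong law applies to each.

\subsubsection*{Proof of Proposition \ref{pop}:}

(a) We have $D_X(t)=2\min\{U(t),1-U(t)\}$. So \eqref{occupation} gives $\Phi_X(r)=\int_0^{r/2}(L^u+L^{1-u})\,du$. The local time is continuous in $u$ and vanishes near an inaccessible endpoint, so $\Phi_X(r)/r\to\Lambda/2$. Next, $d_X=0$ means that $U$ visits an endpoint. Almost surely the first such visit is not at time $1$, so by (F2) this is equivalent to $\Lambda>0$. For an interior $u$, (F2) shows that $\min_{[0,1]}U=u$ forces $U(1)=u$, up to a null set. This has probability zero, and the same holds for the maximum. Hence $d_X$ has no atoms in $(0,1]$.

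For absolute continuity we may assume $p>0$. Let $\sigma_x=\inf\{t:L^0(t)+L^1(t)>x\}$. At time $\sigma_x$ the process is at an endpoint, so (F2) and the strong Markov property give $E(\sigma_y-\sigma_x)\le y-x$ for $0\le x<y$. Let $B_\eta$ be the event that $U$ avoids both endpoints during $[1-\eta,1]$. On $B_\eta\cap\{x<\Lambda\le y\}$ we have $\sigma_x\le1-\eta$ and $\sigma_y\ge1$. By Markov's inequality,
\[
\Pr[B_\eta,\ x<\Lambda\le y]\le(y-x)/\eta .
\]
Since $\Pr[B_\eta]\uparrow1$ as $\eta\downarrow0$, the law of $\Lambda$ gives no mass to Lebesgue null subsets of $(0,\infty)$.

(b) Let $X'$ be an independent copy of $X$. If $\Lambda>0$, then almost surely $\Lambda'\ne\Lambda$, and by (a) the curve with the larger local time is the more extreme. If $\Lambda=0$, then almost surely $d_{X'}\ne d_X$, and these values decide the order. This proves the formula. By (a), $G(\Lambda)$ is uniform on $(0,p)$ given $\Lambda>0$, and $H(d_X)$ is uniform on $(p,1)$ given $\Lambda=0$.

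(c) For an interior state $y$ of $Y$, the function $f_y=h(\cdot,y)$ has $d_{f_y}>0$. Hence $ED(f_y,\PP)\ge p>\alpha$. The band spanned by these functions contains every path of $X$. \qed

\subsubsection*{Time spent at the lowest rank:}

Let $M(t)$ be the minimum of $n-1$ independent copies of $U(t)$. For a path $x$, define
\[
V(x)=n\int_0^1\one\{x(t)<M(t)\}\,dt .
\]

\begin{lemma}\label{time}
Suppose that $0$ is accessible, and let $U$ be independent of $M$. Then
\[
E\bigl|E[V(U)\mid U]-L^0\bigr|\le C\rho_n,\qquad E\Var[V(U)\mid U]\le C\rho_n^2 .
\]
If $S$ is linear, the first bound improves to $Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Write $R=R_0$. Since $R$ is increasing, \eqref{rho} gives $R(1/n)\le2\rho_n^2$.

By \eqref{occupation}, $E[V(U)\mid U]=\int_0^1n(1-u)^{n-1}L^u\,du$. For $u\le1/2$, (F1) and (F3) give
\[
E|L^u-L^0|\le R(u)+\sqrt{2R(u)}\le C\sqrt{R(u)} .
\]
For $u>1/2$ this mean is at most $2$. By Jensen's inequality,
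\[
E\bigl|E[V(U)\mid U]-L^0\bigr|\le C\Bigl(\int_0^{1/2}n(1-u)^{n-1}R(u)\,du\Bigr)^{1/2}+2^{1-n}.
\]
The integral is $O(1/n)$ if $R$ is linear. In general, the part over $u\le1/n$ is at most $R(1/n)$, and on the rest we use $n(1-u)^{n-1}\le C/(nu^2)$. This proves the first bound.

For the variance, put $c_s(w)=\Pr[U(0)\le w,\ U(s)\le w]$. Fix times $s,t$ and levels $u,v$, and let $w=\max(u,v)$ and $k=\Pr[U(s)\le u,\ U(t)\le v]$. The covariance of $\one\{M(s)>u\}$ and $\one\{M(t)>v\}$ is
\[
(1-u-v+k)^{n-1}-(1-u-v+uv)^{n-1}\le n\,c_{|s-t|}(w)(1-w)^{n-2},
\]
because $1-u-v+k\le1-w$ and $k\le c_{|s-t|}(w)$. Now substitute $u=U(s)$ and $v=U(t)$. Then $w$ has the continuous distribution function $c_{|s-t|}$, and integration by parts gives
\begin{equation}\label{var}
E\Var[V(U)\mid U]\le n^4\int_0^1(1-w)^{n-3}\int_0^1c_s(w)^2\,ds\,dw .
\end{equation}

Let $w\le y\le1/2$. From any starting point, (F3) shows that the means of $L^v(s)$ and $L^z(s)$ differ by at most $R(y)$ when $v,z\le y$. Averaging over $z\in[0,y]$ and using \eqref{occupation}, we see that the mean of $L^v(s)$ is at most $s/y+R(y)$. By (F1) and the spectral theorem, $c_s(w)$ is nonincreasing in $s$. Therefore
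\[
s\,c_s(w)\le\int_0^sc_r(w)\,dr=E\Bigl[\one\{U(0)\le w\}\int_0^wL^v(s)\,dv\Bigr]\le w^2\{s/y+R(y)\}.
\]
Let $y_s$ be the largest $y\le1/2$ with $yR(y)\le s$. Use the last bound with $y=y_s$ if $y_s\ge w$, and use $c_s(w)\le w$ otherwise. This gives $c_s(w)\le2w^2/\max(w,y_s)$. For $y\le1/2$, the set $\{s:y_s<y\}$ has length at most $yR(y)$. Hence
\[
\int_0^1c_s(w)^2\,ds\le4w^4\Bigl(4+2\int_w^{1/2}\frac{R(y)}{y^2}\,dy\Bigr),\qquad w\le1/2 .
\]
The range $w>1/2$ contributes an exponentially small amount to \eqref{var}. Also, $n^4\int_0^yw^4(1-w)^{n-3}dw\le C\min(n^4y^5,1/n)$. So \eqref{var} is at most
\[
\frac Cn+CR(1/n)+\frac Cn\int_{1/n}^{1/2}\frac{R(y)}{y^2}\,dy\le C\rho_n^2 .\qedhere
\]
\end{proof}

\subsubsection*{Proof of Proposition \ref{consistency}:}

Split $nT_1$ into the contributions of the lowest and the highest rank. At an accessible endpoint, Lemma \ref{time} shows that the contribution converges in mean to the local time there. The path $U_1$ stays at a positive distance from an inaccessible endpoint, so by \eqref{gc} that contribution is eventually zero. Thus $nT_1\to\Lambda_1$ in probability.

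Let $d_f^n$ be the sample version of $d_f$. Then $|d_f^n-d_f|\le2\Delta_n$ for all $f$. If $d_{X_1}\ne d_{X_2}$, the sample and population orders of $X_1$ and $X_2$ therefore agree eventually. If $d_{X_1}=d_{X_2}$, then almost surely $\Lambda_1$ and $\Lambda_2$ are positive and distinct, and $nT_i\to\Lambda_i$ applies. So the two orders disagree with probability tending to zero. By exchangeability, $E|\mathcal E_n|$ is at most this probability plus a binomial error of order $n^{-1/2}$.

Next, choose an interior state $y$ below all of $Y_1(0),\dots,Y_n(0)$. The function $f_y=h(\cdot,y)$ lies below every sample curve near $t=0$, so $ED(f_y,\PP_n)=0$. But $ED(f_y,\PP)\ge p$.

Finally, let $p=0$. As in Narisetty and Nair (2016), the problem reduces to the smallest depths. Now $H$ is continuous and $ED(f,\PP)=H(d_f)$. The value $ED(f,\PP_n)$ lies between the fraction of $j$ with $d_{X_j}<d_f-4\Delta_n$ and the fraction with $d_{X_j}\le d_f+4\Delta_n$. Uniform convergence follows from \eqref{gc} and the classical Glivenko--Cantelli theorem. \qed

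\subsubsection*{Proof of Proposition \ref{smooth}:}

Work with $\sqrt{X(t)}=A|\sin\pi(t-\Theta)|$, and measure distances in $t$ modulo one. The marginal distribution function is asymptotic to $cx$ as $x\downarrow0$, and each path stays away from the upper end $2$ of the support. Hence $\Phi_X(r)\sim c'r/A$ as $r\downarrow0$, and $ED(X,\PP)=A-1$.

Condition on $X_1$ and $X_2$ with $1<A_1<A_2<2$ and $\Theta_1\ne\Theta_2$, so that $X_1\prec X_2$ in the population. Consider two events:
\begin{itemize}
\item[(i)] no $\Theta_j$ with $j\ne2$ is within $1/n$ of $\Theta_2$;
\item[(ii)] each of the two intervals of length $1/(6n)$ adjoining $\Theta_1$ contains some $\Theta_j$ with $A_j<A_1$.
\end{itemize}
Their joint probability tends to $e^{-2}(1-e^{-(A_1-1)/6})^2>0$. On (i), $X_2$ is lowest within $1/(5n)$ of $\Theta_2$, so $nT_2\ge2/5$. On (ii), $X_1$ can be lowest only within $1/(6n)$ of $\Theta_1$. By \eqref{gc}, with probability tending to one it is never highest, and then $nT_1\le1/3$. By Fatou's lemma, the sample reverses the population order with probability bounded away from zero. This is impossible if $\mathcal E_n\to0$ in probability. \qed

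\subsubsection*{Proof of Proposition \ref{upper}:}

Let $\nu$ be the law of $\Lambda$. For $K\ge1$, define
\[
A_K=\{x>0:\ \nu[x-s,x+s]\le Ks\text{ for all }s>0\}.
\]
By Lebesgue's differentiation theorem, almost every $x>0$ lies in some $A_K$. So $\nu(A_K)\uparrow p$ by Proposition \ref{pop}(a). Note also that $\nu(A_K\cap J)\le K|J|$ for every interval $J$.

\begin{lemma}\label{transfer}
Let $Z_1,\dots,Z_n$ be scores such that the pairs $(Z_i,\Lambda_i)$ are exchangeable, and put $\epsilon_n=E\min(|Z_1-\Lambda_1|,1)$. Suppose that $n\widehat D_n$ lies between $\#\{j:Z_j>Z_1\}$ and $\#\{j:Z_j\ge Z_1\}$. Then $\widehat D_n-G(\Lambda_1)=O_P(\epsilon_n+n^{-1/2})$ on $\{\Lambda_1>0\}$.
\end{lemma}

\begin{proof}
Let $e_i=|Z_i-\Lambda_i|$. The fraction $n^{-1}\#\{j:\Lambda_j\ge\Lambda_1\}$ is within $O_P(n^{-1/2})$ of $G(\Lambda_1)$. It differs from $\widehat D_n$ by at most $n^{-1}\#\{j:|\Lambda_j-\Lambda_1|\le2\max(e_1,e_j)\}$. Take the expectation of this on $\{\Lambda_1\in A_K\}$, and exchange $1$ and $j$ in the terms involving $e_j$. The result is at most
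\[
E\bigl[\one\{\Lambda_1\in A_K\}\,\tfrac1n\#\{j:|\Lambda_j-\Lambda_1|\le2e_1\}\bigr]
+E\bigl[\tfrac1n\#\{j:\Lambda_j\in A_K,\ |\Lambda_j-\Lambda_1|\le2e_1\}\bigr].
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, the largest difference between empirical and true mass, over all sets $J$ and $A_K\cap J$ with $J$ an interval, has mean at most $Cn^{-1/2}$. So each term is at most $E\min(4Ke_1,1)+Cn^{-1/2}\le4K\epsilon_n+Cn^{-1/2}$. The claim follows because $\nu(A_K)\uparrow p$.
\end{proof}

By \eqref{sandwich}, it suffices to show that $\epsilon_n\le C\rho_n$ for $Z_i=nT_i$. Lemma \ref{time} handles each accessible endpoint. Suppose that an endpoint, say $0$, is inaccessible. We show that $X_1$ is ever lowest with probability $O(n^{-1/2})$.

Let $u=n^{-3/4}$. By \eqref{hit} and Condition \ref{remote}, $U_1$ visits $[0,u]$ with probability at most $4u+u^{2/3}=O(n^{-1/2})$. By the second form of \eqref{hit}, applied to the levels $u/4$ and $u$, a curve stays below $u$ throughout a given time interval of length $u/8$ with probability at least $u/4-u/8$. So, except with probability $(8/u+1)(1-u/8)^{n-1}=o(n^{-1/2})$, at every time some other curve is below $u$. This proves the claim. \qed

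\subsubsection*{Proof of Proposition \ref{lower}:}

Write $R=R_0$. A \emph{crossing} is a path of $U$ started at $0$ and stopped at the first time $\tau$ when it hits a level $\varepsilon\le1/4$. Let $\ell=L^0(\tau)$ and $r=R(\varepsilon)$. It is standard that $\ell$ is exponential with mean $r$. By (F3), $EL^u(\tau)=r-R(u)$ for $u\le\varepsilon$. With $z(u)=R(u)/r$, it follows that
\begin{equation}\label{tau}
E\tau=r\int_0^\varepsilon(1-z)\,du\le\varepsilon r .
\end{equation}
The next lemma says that the duration of a crossing leaves its local time uncertain, uniformly in $\varepsilon$.

\begin{lemma}\label{mark}
Under Condition \ref{doubling}, a crossing can be given a random mark $I\in\{0,1\}$ such that $\Pr[I=1]\ge q:=\frac12e^{-16Q^2}$, and $\tau$ and $\ell$ are independent given $I=1$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the last zero of the crossing. We use two classical facts (Williams, 1974; Mansuy and Yor, 2008). First, for a reflecting Brownian motion run from $0$ until it hits $r$, the part after the last zero is independent of the earlier part, and is a three-dimensional Bessel process run until it hits $r$. Second, the occupation density of that Bessel process is distributed as $\beta_1^2+\beta_2^2$, where $\beta_1$ and $\beta_2$ are independent Brownian bridges on $[0,r]$. After the time change, $\tau-\gamma$ is therefore independent of $(\gamma,\ell)$ and is distributed as
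\[
\frac12\int_0^\varepsilon\{\beta_1(R(u))^2+\beta_2(R(u))^2\}\,du=\sum_{k\ge1}\kappa_k\xi_k .
\]
The right side is the Karhunen--Lo\`eve expansion. The $\xi_k$ are independent standard exponential variables, and $\kappa_1\ge\kappa_2\ge\cdots$ are the eigenvalues of the covariance of $\beta_1\circ R$ on $L^2[0,\varepsilon]$. On an enlarged probability space we may assume that $\tau=\gamma+\sum_k\kappa_k\xi_k$, with the $\xi_k$ independent of $(\gamma,\ell)$.

The eigenvalue $\kappa_1$ is the supremum of $\int_0^\varepsilon f(R(u))^2du\big/\int_0^rf'(x)^2dx$ over $f$ vanishing at $0$ and $r$. The choice $f(x)=\min(x/r,1-x/r)$ gives
\[
\kappa_1\ge r\int_0^\varepsilon\min(z,1-z)^2\,du .
\]
Since $E(\tau-\gamma)=r\int_0^\varepsilon z(1-z)\,du$, equation \eqref{tau} gives $E\gamma=r\int_0^\varepsilon(1-z)^2du$. Define $\varepsilon'$ by $z(\varepsilon')=1/2$. On $[\varepsilon',\varepsilon]$ we have $1-z=\min(z,1-z)$. On $[\varepsilon'/2,\varepsilon']$, Condition \ref{doubling} gives $z\ge1/(2Q)$, so
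\[
\int_0^{\varepsilon'}(1-z)^2du\le\varepsilon'\le8Q^2\int_0^{\varepsilon'}z^2du .
\]
Hence $E\gamma\le8Q^2\kappa_1$.

Put $t^*=16Q^2\kappa_1$ and $I=\one\{\gamma\le t^*<\gamma+\kappa_1\xi_1\}$. Then $\Pr[I=1]\ge\Pr[\gamma\le t^*]\Pr[\xi_1>16Q^2]\ge q$. Given $I=1$ and $(\gamma,\ell)$, the overshoot $\gamma+\kappa_1\xi_1-t^*$ is exponential with mean $\kappa_1$, and is independent of $\xi_2,\xi_3,\dots$. So the conditional law of $\tau$ does not depend on $(\gamma,\ell)$.
\end{proof}

Given $I=1$, the variable $\ell/r$ has a density bounded by $e^{-x}/q$. Its variance is thus at least $q^2/12$, and its third moment is at most $6/q$. By the Berry--Esseen theorem, a sum $\Sigma_N$ of $N$ independent variables with the conditional law of $\ell$ satisfies
\begin{equation}\label{be}
\Pr[\Sigma_N\in J]\le C(|J|/r+1)N^{-1/2}\quad\text{for every interval }J .
\end{equation}

\emph{Step 1: crossings that the ranks do not see.} Let $\delta=\sqrt{R(1/n)}$, and fix $b,x\in(0,1)$. Choose $\varepsilon<b/n$ so that $r=R(\varepsilon)=R(b/n)/2$. By Condition \ref{doubling}, $c_b\delta^2\le r\le\delta^2$, where $c_b>0$ does not depend on $n$.

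Let $s_1$ be the first zero of $U_1$. Let $t_k$ be its first visit to $\varepsilon$ after $s_k$, and let $s_{k+1}$ be its first zero after $t_k$. By the strong Markov property, the pieces of $U_1$ on the intervals $[s_k,t_k]$ are independent crossings. They are also independent of the remaining pieces, each shifted to start at time zero, and of the other curves. Mark them independently as in Lemma \ref{mark}, obtaining $(\tau_k,\ell_k,I_k)$. Call the $k$th crossing \emph{hidden} if $I_k=1$, $t_k\le1$, and $U_2,\dots,U_n$ all stay above $\varepsilon$ on $[s_k,t_k]$.

Let $\mathcal G_0$ be generated by the other curves, the remaining pieces of $U_1$, and all the pairs $(\tau_k,I_k)$. The times $s_k,t_k$ and the set of hidden indices are $\mathcal G_0$-measurable. Given $\mathcal G_0$, the crossings are still independent. Let $\mathcal G$ be generated by $\mathcal G_0$ and the paths of the crossings that are not hidden.

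During a hidden crossing $U_1$ is strictly lowest, so every rank-based statistic is $\mathcal G$-measurable. On the other hand, $\Lambda_1$ equals a $\mathcal G$-measurable term plus the sum of $\ell_k$ over the hidden crossings. Given $\mathcal G$, these $\ell_k$ are independent, and by Lemma \ref{mark} each has the law of $\ell$ given $I=1$.

\emph{Step 2: there are many hidden crossings.} Let $m=\lfloor x/r\rfloor$, which tends to infinity. Then $\ell_1+\dots+\ell_m\to x$ in probability. So, outside an event of probability $o(1)$, $L_1^0>2x$ implies $t_m\le1$. With probability tending to one, at least $3qm/4$ of the first $m$ marks equal one.

By \eqref{hit}, with $v=\varepsilon$ and $w=b/n$, and by \eqref{tau}, some other curve enters $[0,\varepsilon]$ during the $k$th crossing with probability at most $n(b/n+E\tau/r)\le2b$. By Markov's inequality, this happens for more than $qm/4$ of the first $m$ crossings with probability at most $8b/q$.

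Let $B\in\mathcal G$ be the event that at least $qm/2$ crossings are hidden. We have shown that $\Pr[L_1^0>2x,\ B^c]\le8b/q+o(1)$. On $B$, \eqref{be} gives
\begin{equation}\label{anti}
\Pr[\Lambda_1\in J\mid\mathcal G]\le C_{b,x}(|J|/\delta+\delta)\quad\text{for every interval }J .
\end{equation}

\emph{Step 3: from local time to depth.} On $\{L_1^0>0\}$ we have $ED(X_1,\PP)=G(\Lambda_1)$. Since $G$ is monotone and continuous on $(0,\infty)$, the set
\[
J^*=\{y>0:|G(y)-\widehat D_n|\le c\delta\}
\]
is a $\mathcal G$-measurable interval with $\nu(J^*)\le2c\delta$. Cover $(0,1/x]$ by consecutive cells of length $\sqrt c\,\delta$, and call a cell heavy if its $\nu$-mass exceeds $2c\delta$. The other cells have total mass at most $2\sqrt c/x+2c\delta$. The interval $J^*$ cannot contain a heavy cell, so it meets at most two of them. Apply \eqref{anti} to these two cells to get
\[
\limsup_n\Pr[L_1^0>0,\ \Lambda_1\in J^*]\le\Pr[0<L^0\le2x]+\Pr[\Lambda>1/x]+\frac{8b}q+2\sqrt c\,\Bigl(\frac1x+C_{b,x}\Bigr).
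\]
Let $c\downarrow0$, and then let $b,x\downarrow0$. \qed

\subsubsection*{Proof of Corollary \ref{optimal}:}

(a) The growth assumption implies the doubling condition at each accessible endpoint $e$. It also gives $\int_{1/n}^{1/2}R_e(u)u^{-2}du\le CnR_e(1/n)$ and $R_e(1/n)\ge c/n$. Hence $\rho_n^2\le C\max_eR_e(1/n)$. Now apply Proposition \ref{upper}, and apply Proposition \ref{lower} at each accessible endpoint, noting that $\Pr[L^e>0]>0$.

(b) Choose a continuous, strictly increasing, concave $S$ on $[0,1]$ with $S(0)=0$ and $S(1/n)\ge r_n$. For instance, add the identity to the least nondecreasing concave majorant of these values. Concavity gives Condition \ref{doubling}, and $\sqrt{S(1/n)}/r_n\to\infty$. Proposition \ref{lower} applies. \qed

\subsubsection*{Proof of Proposition \ref{critical}(a):}

Write $\rho=\rho_n\asymp\sqrt{\log n/n}$. For $s\le1$, the transition density of $U$ is at most $Cs^{-1/2}$ everywhere, and is at least $cs^{-1/2}$ between points at distance at most $\sqrt s$. Since $c_s(1/n)$ is nonincreasing in $s$, it follows that
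\begin{equation}\label{kernel}
c_s(1/n)\ge c\,n^{-2}\min(n,s^{-1/2}).
\end{equation}
We take a sample of size $n+1$, and define $M$ and $V$ from the $n-1$ reference curves $U_3,\dots,U_{n+1}$. The plan is to show that two curves with nearly equal local times are often put in the wrong order.

\emph{Step 1: a set of typical paths.} Let $\mathcal A_0$ be the set of paths $x$ with $x<1-\delta$ on $[0,1]$, with $x>\delta$ on $[1/3,1]$, and with boundary local time $\Lambda_x\ge\delta$. Fix $\delta>0$ so small that $a_0:=\frac12\Pr[U\in\mathcal A_0]>0$. For a path $x$, define
\begin{gather*}
\mu(dt)=n\one\{1/n\le x(t)\le2/n\}\,dt,\qquad
b(x)=n^2\int_0^1x(s)(1-x(s))^{n-2}ds,\\
\chi(x)=E\Bigl(\int\one\{U(t)\le1/n\}\,\mu(dt)\Bigr)^4 .
\end{gather*}
Split $[0,1]$ into $4^k$ equal intervals, and let $N_k$ be the number of them in which $x$ visits $[0,2/n]$. Put $m=\lfloor\log_2n\rfloor$ and $\bar N(x)=m^{-1}\sum_{k=0}^{m-1}2^{-k}N_k$.

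Let $x$ be drawn from the law of $U$. By \eqref{occupation}, the total mass $|\mu|$ tends to the local time of $x$ at $0$. Direct integration gives $Eb\le2$. For $2\le k<m$, \eqref{hit} with $v=2/n$ and $w=3\cdot2^{-k}$ gives $EN_k\le C2^k$, so $E\bar N\le C$. By the Markov property and the upper bound on the density,
\begin{align*}
E\chi&\le n^4\int_{[0,1]^4}\Pr[U(t_i)\le2/n,\ i=1,\dots,4]^2\,dt\\
&\le Cn^2\Bigl(\int_0^1\min\{1,(n^2s)^{-1}\}\,ds\Bigr)^3\le\frac{C\log^3n}{n^4}.
\end{align*}
Combine these bounds with Lemma \ref{time} and Markov's inequality. For a large fixed $K$ and all large $n$, the set $\mathcal A$ of paths $x\in\mathcal A_0$ satisfying
\begin{gather*}
\Lambda_x\in A_K\cap(0,K],\qquad \delta/2\le|\mu|\le K,\qquad b(x)\le K,\qquad \bar N(x)\le K,\\
\chi(x)\le n^{-3},\qquad \Var V(x)\le K\rho^2,\qquad |EV(x)-\Lambda_x|\le Kn^{-1/2}
\end{gather*}
has probability at least $a_0$. Let $\mathcal A'$ be the set of time reversals of paths in $\mathcal A$.

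\emph{Step 2: fluctuations for a fixed pair.} Condition on $U_1=x\in\mathcal A$ and $U_2=y\in\mathcal A'$. All constants in this step are uniform in $x$ and $y$. Let $\mu$ be the measure built from $x$, which is supported in $[0,1/3]$. Put
\[
W=\sum_{j=3}^{n+1}\int\bigl(\one\{U_j(t)\le1/n\}-1/n\bigr)\mu(dt),\qquad
v=n\iint c_{|s-t|}(1/n)\,\mu(ds)\mu(dt).
\]
Then $EW^2\le v$ and $EW^4\le3v^2+16n\chi(x)$.

We have $\min(n,s^{-1/2})\ge\frac12\sum_{k<m}2^k\one\{s\le4^{-k}\}$. By the Cauchy--Schwarz inequality, $\mu\otimes\mu$ gives mass at least $|\mu|^2/N_k$ to $\{|s-t|\le4^{-k}\}$. So \eqref{kernel} and the inequality of arithmetic and harmonic means give
\[
v\ge\frac{c|\mu|^2}{n}\sum_{k<m}\frac{2^k}{N_k}\ge\frac{c|\mu|^2m}{n\bar N(x)}\ge c\rho^2 .
\]
In particular, $EW^4\le Cv^2$.

For any path $z$, independence of the reference curves gives
\[
-\Cov(V(z),W)=n(n-1)\iint(1-z(s))^{n-2}\Bigl\{\Pr[U(s)\le z(s),\,U(t)\le\tfrac1n]-\frac{z(s)}n\Bigr\}\,ds\,\mu(dt).
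\]
For $z=x$ or $z=y$, the subtracted term contributes at most $b(z)|\mu|/n\le C/n$. For $z=x$, keep only those $s$ with $1/n\le x(s)\le2/n$. This shows that the first term contributes at least $cv$. For $z=y$, the range $s\le2/3$ contributes an exponentially small amount, because $y>\delta$ there. When $s>2/3$ we have $s-t\ge1/3$, so the probability is at most $Cy(s)/n$, and the contribution is at most $C/n$.

Let $D$ be $V(y)-V(x)$ minus its mean. Since $1/n=o(v)$, we have shown that $E[DW]\ge cv$. By H\"older's inequality,
\[
cv\le\|D\|_{4/3}\|W\|_4\le C\|D\|_1^{1/2}\|D\|_2^{1/2}v^{1/2}.
\]
As $\|D\|_2\le C\rho$ and $v\ge c\rho^2$, we get $\|D\|_1\ge c\rho$. The positive and negative parts of $D$ each have mean $\|D\|_1/2$. By the Paley--Zygmund inequality, there is $c_0>0$ such that $\Pr[D>2c_0\rho]\ge2c_0$ and $\Pr[D<-2c_0\rho]\ge2c_0$.

By \eqref{gc}, with probability tending to one, the minimum of the reference curves is always below $\delta$ and their maximum is always above $1-\delta$. Then $nT_1=V(x)$ and $nT_2=V(y)$. Also, $EV(y)-EV(x)=\Lambda_y-\Lambda_x+o(\rho)$. Hence, if $|\Lambda_x-\Lambda_y|\le c_0\rho$, each of the events $T_1>T_2$ and $T_1<T_2$ has conditional probability at least $c_0$.

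\emph{Step 3: counting pairs.} Let $\lambda=\Pr[U\in\mathcal A,\ \Lambda\in\cdot\,]$. By reversibility, $\mathcal A'$ gives the same measure. Split $(0,K]$ into at most $2K/(c_0\rho)$ cells of length at most $c_0\rho$, and put $c_1=a_0c_0/(16K)$. The cells with $\lambda$-mass at least $4c_1\rho$ have total mass at least $a_0/2$. For each $s>0$, the set $\{s'>0:|G(s')-G(s)|\le c_1\rho\}$ has $\lambda$-mass at most $2c_1\rho$. So the event
\[
U_1\in\mathcal A,\quad U_2\in\mathcal A',\quad|\Lambda_1-\Lambda_2|\le c_0\rho,\quad|G(\Lambda_1)-G(\Lambda_2)|>c_1\rho
\]
has probability at least $a_0c_1\rho$. By Step 2, given this event, the sample reverses the population order with probability at least $c_0$. In that case one of the two depths has error at least $c_1\rho/2$. By symmetry,
\[
\Pr\bigl[\Lambda_1\in A_K,\ |\mathcal E_{n+1}|\ge c_1\rho/2,\ |\Lambda_2-\Lambda_1|\le c_0\rho\bigr]\ge\tfrac12a_0c_0c_1\rho .
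\]
By exchangeability, the indicator of the last condition may be replaced by the fraction of $j\ge2$ with $|\Lambda_j-\Lambda_1|\le c_0\rho$. Given $\Lambda_1\in A_K$, this fraction has mean at most $Kc_0\rho$ and standard deviation at most $n^{-1/2}$. So the left side is at most
\[
Kc_0\rho\,\Pr[\Lambda_1>0,\ |\mathcal E_{n+1}|\ge c_1\rho/2]+n^{-1/2}.
\]
Since $n^{-1/2}=o(\rho)$, the probability in this display is bounded away from zero. \qed

\subsubsection*{Proof of Proposition \ref{critical}(b):}

Let $\sigma^2$ be the variance parameter. Then $S'=2/\sigma^2$, and (F3) reads
\[
dU_i=\sigma\,dB_i+\tfrac12\sigma^2(dL_i^0-dL_i^1)
\]
for independent standard Brownian motions $B_i$. Each $U_i$ can be obtained by folding a Brownian motion on the line into $[0,1]$. Planar Brownian motion does not hit points. So, almost surely, no three curves meet and no two curves meet at an endpoint.

Let $\ell_{ij}(dt)$ be the semimartingale local time of $U_i-U_j$ at zero. Near each meeting time, $U_i-U_j$ agrees, up to sign and a constant, with the sum or the difference of the two unfolded motions. L\'evy's theorem states that Brownian local time at a level is a constant times the limit, as $\eta\downarrow0$, of $\sqrt\eta$ times the number of gaps longer than $\eta$ in the level set (Revuz and Yor, 1999, Chapter XII). Hence the measure $\ell_{ij}/\sigma$ is a fixed function of the set $\{t:X_i(t)=X_j(t)\}$, and is rank-based.

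Let $\Gamma_i^+$ be the local time of collisions between the two lowest curves, accumulated while curve $i$ is one of them. Let $\Gamma_i^-$ be the local time of collisions between the second and third lowest curves, accumulated while curve $i$ is lowest. Put $M=\min_{j\ge2}U_j$. In the absence of triple collisions, the formula for ranked semimartingales (Fernholz, 2002; Banner and Ghomrasni, 2008) is
\[
dM=\sum_{j\ge2}\one\{U_j=M\}\,dU_j-\frac12\sum_{2\le j<k}\one\{U_j=U_k=M\}\,d\ell_{jk}.
\]
Apply Tanaka's formula to $(M-U_1)^+$. On $\{U_1<M\}$ we have $0<M<1$, so $dL_1^0$ is the only boundary term that appears. Moreover, $dL_1^0$ is carried by this set. Therefore
\[
(M-U_1)^+(1)-(M-U_1)^+(0)=N+\tfrac12(\Gamma_1^+-\Gamma_1^-)-\tfrac12\sigma^2L_1^0 ,
\]
where $N$ is a stochastic integral with $EN^2=2\sigma^2\Pr[U_1(0)<M(0)]=2\sigma^2/n$. Each term on the left has mean at most $EM(0)=1/n$. It follows that
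\[
E\bigl|(\Gamma_1^+-\Gamma_1^-)/\sigma^2-L_1^0\bigr|\le Cn^{-1/2}.
\]
Let $Z_i$ be the sum of $(\Gamma_i^+-\Gamma_i^-)/\sigma^2$ and the analogous quantity for the highest curves. Put $\widehat D_n=n^{-1}\#\{j:Z_j\ge Z_1\}$. A common factor in the scores does not affect $\widehat D_n$, so this statistic is rank-based and does not involve $\sigma$. Lemma \ref{transfer} completes the proof. \qed

\end{document}
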